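# A Superquadratically Convergent SQP Feasible Descent Algorithm for C³ Inequality Constrained Optimization under MFCQ and Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**—A feasible descent algorithm is given for optimization with nonlinear inequality constraints. It evaluates gradients and Hessians once per iteration, uses no higher derivatives, and corrects its step by means of the Hessians at earlier iterates. Suppose that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds, the iterates are bounded, and one accumulation point $x^*$ satisfies quadratic growth. For $C^3$ data we prove $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|^2)$. This improves the quadratic rate obtained by Jian and Tang under linear independence and strong second-order sufficiency. If the third derivatives are Lipschitz, the R-order is at least the root $\tau_q>2$ of $t^{q+1}=2t^q+1$, where $q$ is the number of variables minus the rank of the active gradients. For $q\ge1$, no deterministic second-order method can guarantee an R-order above $\tau_{q-1}$ per evaluation of the objective. The best order for this class is therefore $2+\Theta(2^{-q})$.

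**Keywords**—Constrained optimization, SQP, Feasible descent algorithm, Superquadratic convergence, Optimal order.

## 1. INTRODUCTION

Feasible sequential quadratic programming (SQP) methods keep every iterate feasible and reduce the objective at every step. Their early superlinear convergence theory, see for example [2], relied on strict complementarity. Jian and Tang [1] removed this requirement. They assumed linear independence of the active gradients (LICQ), strong second-order sufficiency, bounded iterates and uniformly positive definite matrices. They proved superlinear convergence under a Dennis–Moré condition, and Q-quadratic convergence for $C^3$ data when Hessians are used [1, Theorems 4.3 and 5.2].

For methods with infeasible iterates, much weaker regularity is known to suffice. Stabilized SQP [3–5] converges quadratically under second-order sufficiency with no constraint qualification, and Wu, Wang and Hu [6] recently gave a variant whose primal sequence converges Q-quadratically. Anitescu [7,8] worked under MFCQ and quadratic growth, and obtained local superlinear convergence with quadratically constrained subproblems. None of these rates exceeds that of Newton's method. For the algorithm of [1] the quadratic rate is exact: on $e^x-x$, with constraints far from active, it gives $x^{k+1}\sim(x^k)^2/2$.

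In one variable, reusing old information raises the order of Newton's method, and the limits of this gain are classical [9,10]. In several variables, the classical order results for methods with memory require the iterates to be in a suitable general position [11,12]. Welzel and Hauser [13] proposed estimating third derivatives by secant updates from Hessians and studied the convergence of these estimates. Theirs is the earlier idea closest to the one used here. On the other hand, the lower bound of Arjevani, Shamir and Shiff [14] exhibits the quadratic rate as a barrier for second-order methods when the dimension may grow with the number of iterations.

In this paper we pass the quadratic rate in every fixed dimension, while keeping feasibility, descent and global convergence. Under MFCQ, boundedness of the iterates and quadratic growth at an accumulation point, the proposed algorithm has two properties.

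- It is Q-superquadratic for $C^3$ data, the smoothness assumed in [1, Theorem 5.2]. Lipschitz Hessians that are directionally differentiable at the solution already suffice (Theorem 5.1).
- Its R-order is at least $\tau_q$ when the third derivatives are Lipschitz (Theorem 5.2). For instance, $\tau_0=3$, $\tau_1\approx2.414$, $\tau_2\approx2.206$ and $\tau_3\approx2.107$.

We assume neither strict complementarity, uniqueness of the multiplier, nor any general position of the steps. Theorem 6.1 shows that, for $q\ge1$, no deterministic second-order method can guarantee an R-order above $2$ for $C^3$ data, or above $\tau_{q-1}$ for $C^4$ data.

Several tools are borrowed. The tilted direction (2.4) follows [1,2], the identification of active constraints follows [15], and the error bound in Lemma 4.1 is of the type studied in [7]. Numerical rank has been used to regularize degenerate optimality systems in [16] and singular equations in [17]. Least-squares estimation in secant methods appears in [18], and the determinant argument in Section 5 is familiar from regression theory [19].

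## 2. ALGORITHM AND ITS PROPERTIES

The problem is
$$\min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i\in I=\{1,\dots,m\},\tag{2.1}$$
where $x\in\mathbb R^n$ and $m\ge1$. Let $X$ be its feasible set, and put
$$I(x)=\{i\in I:f_i(x)=0\},\qquad v(x)=\max\{0,f_1(x),\dots,f_m(x)\}.$$
We write $g_i=\nabla f_i$, $H_i=\nabla^2f_i$ and $H=(H_0,\dots,H_m)$. Matrices and tuples of matrices carry the Frobenius norm, and $\dagger$ denotes the pseudoinverse.

**ASSUMPTION A1.** The functions $f_0,\dots,f_m$ are $C^1$ on $\mathbb R^n$ and $C^2$ on an open set containing $X$. MFCQ holds on $X$: for each $x\in X$ there is $p$ with $g_i(x)^Tp<0$ for all $i\in I(x)$.

For $x\in X$, let $d_0(x)$ and $p(x)$ be the unique solutions of
$$\min_d\ g_0(x)^Td+\tfrac12\|d\|^2\quad\text{s.t.}\quad f_i(x)+g_i(x)^Td\le0,\ i\in I,\tag{2.2}$$
$$\min_p\ \max_{i\in I}\{f_i(x)+g_i(x)^Tp\}+\tfrac12\|p\|^2.\tag{2.3}$$
Both can be solved as convex quadratic programs. Omitting the argument $x$, define
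$$\gamma=-\max_{i\in I}\{f_i+g_i^Tp\},\qquad \sigma=\frac{\|d_0\|^2}{2(1+|g_0^Tp|)},\qquad \bar d=d_0+\sigma p.\tag{2.4}$$

**PROPOSITION 2.1.** Let Assumption A1 hold.

(i) The maps $p$ and $\gamma$ are continuous on $X$, and $\gamma>0$.

(ii) We have $\|d_0\|\le\|g_0\|$ and, for $0<t\le1/(1+\sigma)$,
$$g_0^T\bar d\le-\tfrac12\|d_0\|^2,\qquad f_i+tg_i^T\bar d\le-t\sigma\gamma\quad(i\in I).\tag{2.5}$$

(iii) If $x\to\bar x$ along a sequence in $X$ on which $d_0(x)\to0$, then the multipliers of (2.2) are bounded along it, and $\bar x$ is a KKT point.

**PROOF.** (i) The objective in (2.3) is strongly convex with modulus one and depends continuously on $x$, which gives continuity. By MFCQ it is negative at a small multiple of an MFCQ direction. Hence $\gamma>0$.

(ii) The KKT conditions of (2.2) give $\lambda\ge0$ with
$$g_0+d_0+\sum_{i\in I}\lambda_ig_i=0,\qquad \lambda_i(f_i+g_i^Td_0)=0.\tag{2.6}$$
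Thus $g_0^Td_0=-\|d_0\|^2+\sum_i\lambda_if_i\le-\|d_0\|^2$. This yields the bound on $d_0$ and the first inequality of (2.5). The second follows from $f_i+tg_i^T\bar d\le(1-t-t\sigma)f_i-t\sigma\gamma$.

(iii) If $\lambda_i>0$, then $f_i=-g_i^Td_0=o(1)$, so eventually $g_i^Tp\le-\gamma(\bar x)/2$. Multiplying the first equation of (2.6) by $p$ bounds $\sum_i\lambda_i$. A subsequential limit of (2.6) gives the KKT conditions at $\bar x$. ∎

The direction $\bar d$ serves as a safeguard. The fast step solves, approximately, equations saying that the active constraints vanish and that the gradients have the correct rank.

At an iterate $x^k\in X$, with all functions evaluated at $x^k$, put $d_0^k=d_0(x^k)$ and
$$\delta_k=\|d_0^k\|^{1/2},\qquad I_k=\{i\in I:f_i\ge-\delta_k\},\qquad G_k=[g_i]_{i\in\{0\}\cup I_k}.$$
Take a full singular value decomposition $G_k=[U_1\ U_2]\Sigma[Y_1\ Y_2]^T$, where $U_1,Y_1$ correspond to the singular values larger than $\delta_k$. Empty blocks are omitted. The Schur complement
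$$S_k(G)=U_2^TGY_2-U_2^TGY_1(U_1^TGY_1)^{-1}U_1^TGY_2,$$
when defined, vanishes exactly when the rank of $G$ equals the number of columns of $U_1$.

For $d\in\mathbb R^n$ and a tuple $D=(D_0,\dots,D_m)$ of symmetric matrices, define
$$\hat G_k(d,D)=\big[g_i+(H_i+\tfrac12D_i)d\big]_{i\in\{0\}\cup I_k},$$
$$\Phi_k(d,D)=\Big(\big(f_i+g_i^Td+\tfrac12d^TH_id\big)_{i\in I_k},\ S_k\big(\hat G_k(d,D)\big)\Big).$$
Since $U_2^TG_kY_1=0$ and $U_1^TG_kY_2=0$, the derivative of $\Phi_k(\cdot,0)$ at zero is
$$K_kd=\Big((g_i^Td)_{i\in I_k},\ U_2^T[H_id]_{i\in\{0\}\cup I_k}Y_2\Big).$$
The trial point $\hat x^k$ is computed from
$$d_1^k=-K_k^\dagger\Phi_k(0,0),\qquad d_2^k=d_1^k-K_k^\dagger\Phi_k(d_1^k,D^k),\tag{2.7}$$
$$z^k=x^k+d_2^k-U_1(\hat N_k^TU_1)^\dagger f_{I_k}(x^k+d_2^k),\qquad \hat x^k=z^k+\frac{2v(z^k)}{\gamma(x^k)}\,p(x^k).\tag{2.8}$$
Here $f_{I_k}=(f_i)_{i\in I_k}$, and $\hat N_k$ consists of the columns $i\in I_k$ of $\hat G_k(d_2^k,D^k)$.

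The tuple $D^k$ predicts the change of the Hessians along $d_1^k$. To define it, put
$$s^j=x^{j+1}-x^j,\qquad y^j=H(x^{j+1})-H(x^j),\qquad \nu_j=(j+1)\|s^j\|^2,$$
$$V_k=E+\sum_{j<k}\nu_j^{-2}s^j(s^j)^T,$$
where $E$ is the identity matrix.

**PREDICTION OPERATION.** Set $D^0=0$. For $k\ge1$, proceed as follows.

STEP 1. Choose $j=j(k)<k$ attaining
$$\pi_k=\min_{j<k}\left\{\left\|\frac{d_1^k}{\|d_1^k\|}-\frac{s^j}{\|s^j\|}\right\|+\frac1{j+1}\right\},$$
and form the nearest-direction prediction $D_N^k=\|d_1^k\|\,y^j/\|s^j\|$.

STEP 2. Form the least-squares prediction $D_L^k=\sum_{j<k}\nu_j^{-2}\big((s^j)^TV_k^{-1}d_1^k\big)y^j$.

STEP 3. If $\|D_L^k-D_N^k\|\le\pi_k^{1/2}\|d_1^k\|$, set $D^k=D_L^k$; otherwise set $D^k=D_N^k$. If the result has norm larger than $\delta_k$, reset $D^k=0$.

**ALGORITHM B.**

STEP 0. INITIALIZATION. Choose $x^0\in X$ and set $k=0$.

STEP 1. SOLVE THE QPs. Solve (2.2) and (2.3) at $x^k$. Stop if $d_0^k=0$.

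STEP 2. GENERATE THE TRIAL POINT. Compute $d_1^k$, $D^k$, $d_2^k$, $z^k$ and $\hat x^k$ in this order. If one of the formulas is undefined, go to Step 4.

STEP 3. TEST THE TRIAL POINT. If $\hat x^k\in X$ and
$$f_0(\hat x^k)\le f_0(x^k)-\max\{\|d_0^k\|,\|\hat x^k-x^k\|\}^3,\tag{2.9}$$
set $x^{k+1}=\hat x^k$ and go to Step 5.

STEP 4. DO A LINE SEARCH. Set $x^{k+1}=x^k+t_k\bar d(x^k)$, where $t_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $x^{k+1}\in X$ and $f_0(x^{k+1})\le f_0(x^k)-\frac14t_k\|d_0^k\|^2$.

STEP 5. Increase $k$ by one and return to Step 1.

By (2.5), the line search is finite. Every iterate is feasible and $f_0$ decreases strictly. In particular $s^j\ne0$, so the algorithm is well defined.

## 3. GLOBAL CONVERGENCE

If Algorithm B stops, (2.6) shows that it stops at a KKT point. From now on we suppose that it generates an infinite sequence.

**THEOREM 3.1.** Under Assumption A1, every accumulation point of $\{x^k\}$ is a KKT point of (2.1). If $\{x^k\}$ is bounded, then $d_0^k\to0$ and $s^k\to0$.

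**PROOF.** Let $x^k\to\bar x$ along a subsequence. By monotonicity, $f_0(x^k)-f_0(x^{k+1})\to0$ along the whole sequence.

Suppose that $\|d_0^k\|\ge c>0$ on a further subsequence. By (2.9), Step 4 is eventually used at all of its indices. On this subsequence $\bar d$ is bounded, while $\sigma$ and $\gamma$ are bounded above and away from zero. Uniform continuity of the gradients on compact sets and (2.5) then bound $t_k$ away from zero. So the decreases of $f_0$ do not tend to zero, a contradiction. Hence $d_0^k\to0$ along the subsequence, and Proposition 2.1(iii) applies.

If $\{x^k\}$ is bounded, this argument gives $d_0^k\to0$ along the whole sequence. The steps taken in Step 3 tend to zero by (2.9), and those taken in Step 4 do so by (2.4). ∎

## 4. STRONG AND SUPERLINEAR CONVERGENCE

The local analysis needs one more hypothesis.

**ASSUMPTION A2.** The sequence $\{x^k\}$ is bounded. It has an accumulation point $x^*$ such that, for some $\kappa>0$,
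$$f_0(x)\ge f_0(x^*)+\kappa\|x-x^*\|^2\quad\text{for all }x\in X\text{ near }x^*.$$

LICQ implies MFCQ, and strong second-order sufficiency implies this growth condition. Thus the regularity required here is weaker than that in [1]. We write
$$f^*=f_0(x^*),\quad I_*=I(x^*),\quad N_*=[g_i(x^*)]_{i\in I_*},\quad G_*=[g_0(x^*)\ N_*],\quad q=n-\operatorname{rank}N_*.$$
Since $x^*$ is a KKT point, $G_*$ and $N_*$ have the same range. Let $L(x,\lambda)=f_0(x)+\sum_i\lambda_if_i(x)$.

**LEMMA 4.1.** Let Assumptions A1 and A2 hold. There are $c,C>0$ such that the following statements hold for all $x\in X$ and $z\in\mathbb R^n$ near $x^*$.

(i) The point $z+2v(z)p(x)/\gamma(x)$ is feasible and lies within $Cv(z)$ of $z$.

(ii) $\max\{f_0(z)-f^*,v(z)\}\ge c\|z-x^*\|^2$.

(iii) $c\|x-x^*\|\le\|d_0(x)\|\le C\|x-x^*\|$.

**PROOF.** (i) For $i\in I_*$ we have $g_i(x^*)^Tp(x^*)\le-\gamma(x^*)$. By continuity, $g_i(z')^Tp(x)\le-\gamma(x)/2$ for $z'$ and $x$ near $x^*$. The mean value theorem gives feasibility for these constraints. The others remain negative, and the distance bound follows from Proposition 2.1(i).

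(ii) Let $z'$ be the point in (i), with $x=x^*$. Then $\kappa\|z'-x^*\|^2\le f_0(z)-f^*+O(v(z))$. Combine this with $\|z-x^*\|^2\le2\|z'-x^*\|^2+O(v(z)^2)$.

(iii) Put $e=\|x-x^*\|$. For a large constant $M$, the vector $x^*-x+Me^2p(x)$ is feasible in (2.2). Therefore
$$f_0(x)+g_0(x)^Td_0+\tfrac12\|d_0\|^2\le f^*+O(e^2).$$
For a KKT multiplier $\lambda^*$ at $x^*$, we also have
$$f_0(x)+g_0(x)^Td_0\ge L(x,\lambda^*)+\nabla_xL(x,\lambda^*)^Td_0\ge f^*-O(e^2+e\|d_0\|).$$
Together these give $\|d_0\|=O(e)$.

Suppose that the lower bound fails, so that $d_0=o(e)$ along a sequence $x\to x^*$ in $X\setminus\{x^*\}$. By Proposition 2.1(iii), we may assume that the multipliers $\lambda$ in (2.6) have a fixed support $J\subseteq I_*$ and converge to a KKT multiplier $\bar\lambda$. We may also assume that $(x-x^*)/e\to u$.

For $z=x+d_0$, Taylor's formula gives $v(z)=o(e^2)$ and $f_i(z)=o(e^2)$ for $i\in J$. Hence $g_i(x^*)^Tu=0$ for $i\in J$. So $u$ is orthogonal to $\nabla_xL(x^*,\lambda)=\sum_{i\in J}(\lambda_i-\bar\lambda_i)g_i(x^*)$. With $W=\nabla_{xx}^2L(x^*,\bar\lambda)$, equation (2.6) reads
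$$-d_0=\nabla_xL(x^*,\lambda)+W(x-x^*)+o(e).$$
Multiplying by $u/e$ and passing to the limit gives $u^TWu=0$. Consequently
$$f_0(z)-f^*=L(z,\bar\lambda)-L(x^*,\bar\lambda)+o(e^2)=o(e^2).$$
Since $\|z-x^*\|\sim e$, this contradicts (ii). ∎

**THEOREM 4.1.** Under Assumptions A1 and A2, $x^k\to x^*$.

**PROOF.** All accumulation points are feasible and have value $f^*$, so $x^*$ is isolated among them. They form a connected set, because the sequence is bounded and $s^k\to0$. ∎

From now on put $h^k=x^*-x^k$ and $e_k=\|h^k\|$. Strict descent gives $e_k>0$.

**LEMMA 4.2.** Under Assumptions A1 and A2, for large $k$ we have $I_k=I_*$ and $S_k(G_*)=0$, and $U_1$ has $n-q$ columns. Moreover, $K_k$ and $N_*^TU_1$ are injective, with uniformly bounded pseudoinverses.

**PROOF.** By Lemma 4.1(iii), $\delta_k$ is of exact order $e_k^{1/2}$. Since $f_i(x^k)-f_i(x^*)=O(e_k)$, we get $I_k=I_*$. The singular values of $G_k$ differ from those of $G_*$ by $O(e_k)$, so the rank is also identified. The matrix $U_1^TG_*Y_1$ is then invertible, and $S_k(G_*)=0$.

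Along any subsequence on which the singular vectors converge, the limits of $U_1$, $U_2$ and $Y_2$ span $\operatorname{range}N_*$, $\ker G_*^T$ and $\ker G_*$, respectively. This proves the assertion about $N_*^TU_1$.

If the assertion about $K_k$ failed, such a limit would give a unit vector $u$ with
$$N_*^Tu=0,\qquad U_2^T[H_i(x^*)u]_{i\in\{0\}\cup I_*}Y_2=0.$$
The first equation gives $G_*^Tu=0$, so $u\in\operatorname{range}U_2$. By the second, the vector $(u^TH_i(x^*)u)_{i\in\{0\}\cup I_*}$ is orthogonal to $\ker G_*$. It therefore equals $-G_*^Tw$ for some $w$. Then
$$f_i(x^*+tu+\tfrac12t^2w)-f_i(x^*)=o(t^2),\qquad i\in\{0\}\cup I_*,$$
which contradicts Lemma 4.1(ii). ∎

The next theorem bounds the new error in terms of the error of the prediction. Define
$$\chi_k(D)=\max_{0\le t\le1}\|H(x^k+th^k)-H(x^k)-tD\|,$$
$$\omega_k=e_k+\chi_k(0),\qquad b_{k+1}=e_k\big(\chi_k(D^k)+\omega_k^2\big).\tag{4.1}$$
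Continuity of $H$ and $\|D^k\|\le\delta_k$ imply $\omega_k\to0$ and $b_{k+1}=o(e_k)$.

**THEOREM 4.2.** Under Assumptions A1 and A2, the trial point is accepted for all large $k$, and
$$e_{k+1}=O(b_{k+1}),\qquad N_*^Th^{k+1}=O(b_{k+1}^2).\tag{4.2}$$
In particular, $e_{k+1}=o(e_k)$.

**PROOF.** We omit the index $k$ and write $b=b_{k+1}$. By Lemma 4.2, $S$ has uniformly bounded first and second derivatives on a ball of fixed radius about $G_*$. Hence, for small $d$ and $D$,
$$\partial_d\Phi(d,D)-K=O(\|d\|+\|D\|).\tag{4.3}$$
Integrating $H$ from $x$ to $x^*$ gives
$$\hat G(h,D)-G_*=O(e\chi(D)),\qquad f_i+g_i^Th+\tfrac12h^TH_ih=O(e^2\chi(0))\quad(i\in I_*).\tag{4.4}$$
Since $S(G_*)=0$, it follows that $\Phi(h,D)=O(e\chi(D)+e^2\chi(0))$.

Using $K^\dagger K=E$ and (4.3), we obtain
$$d_1-h=-K^\dagger\big(\Phi(0,0)+Kh\big)=-K^\dagger\Phi(h,0)+O(e^2)=O(e\omega).\tag{4.5}$$
In particular $\|d_1\|\sim e$, and all formulas in Step 2 are defined.

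Now let $D=D^k$, and note that $\|D\|\le\chi(0)+\chi(D)$. We have
$$d_2-h=-K^\dagger\big(\Phi(d_1,D)-\Phi(h,D)-K(d_1-h)\big)-K^\dagger\Phi(h,D).$$
The first term is $O((e+\|D\|)e\omega)=O(b)$, and the second is $O(b)$. Thus $d_2-h=O(b)$. With (4.4), this gives
$$\hat N=N_*+O(b),\qquad f_{I_*}(x+d_2)=N_*^T(d_2-h)+O(b^2).$$

By Lemma 4.2, $(\hat N^TU_1)^\dagger=(N_*^TU_1)^\dagger+O(b)$. The matrices $N_*^TU_1$ and $N_*^T$ have the same rank and hence the same range. So $N_*^TU_1(N_*^TU_1)^\dagger N_*^T=N_*^T$. Substitution in (2.8) yields
$$z-x^*=O(b),\qquad N_*^T(z-x^*)=O(b^2).$$
Since $g_0(x^*)\in\operatorname{range}N_*$, we get $f_i(z)-f_i(x^*)=O(b^2)$ for $i\in\{0\}\cup I_*$. Therefore $v(z)=O(b^2)$.

By Lemma 4.1(i), $\hat x$ is feasible and $\hat x-z=O(b^2)$. Finally,
$$f_0(x)-f_0(\hat x)\ge\kappa e^2-O(b^2)\ge\tfrac12\kappa e^2,$$
whereas $\|d_0\|$ and $\|\hat x-x\|$ are $O(e)$. So (2.9) holds, $x^{k+1}=\hat x$, and (4.2) follows. ∎

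Thus, for large $k$, the objective and all derivatives are evaluated only at the iterates. The values of the constraints are needed at two further points per iteration.

## 5. QUADRATIC AND SUPERQUADRATIC CONVERGENCE

We now estimate $\chi_k(D^k)$. The first result rests on compactness of the unit sphere: every sufficiently late step has almost the direction of some earlier, but still late, step.

**THEOREM 5.1.** Let Assumptions A1 and A2 hold, and let $H$ be Lipschitz near $x^*$.

(i) We have $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.

(ii) If $H$ is also directionally differentiable at $x^*$, then
$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|^2).$$

Both conditions on $H$ hold when $f_0,\dots,f_m$ are $C^3$ near $x^*$.

**PROOF.** By Theorem 4.2 and (4.5), both $s^k$ and $d_1^k$ equal $h^k+o(e_k)$. We claim that
$$\pi_k\to0,\qquad j(k)\to\infty.\tag{5.1}$$
If $\pi_k\ge c>0$ on a subsequence, we may assume that $s^k/\|s^k\|$ converges along it. Two sufficiently late indices $j<k$ of this subsequence then give $\pi_k<c$, a contradiction. The second assertion follows from $1/(j(k)+1)\le\pi_k$.

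(i) Lipschitz continuity gives $y^j=O(\|s^j\|)$, so $D_N^k=O(e_k)$. The prediction selected in Step 3 of the prediction operation differs from $D_N^k$ by at most $\pi_k^{1/2}\|d_1^k\|$. Since $e_k=o(\delta_k)$, it is eventually not reset, and
$$D^k=D_N^k+o(e_k).\tag{5.2}$$
Hence $\chi_k(D^k)$ and $\omega_k$ are $O(e_k)$, and (4.2) proves (i).

(ii) Put $\Gamma(w)=-H'(x^*;-w)$. This map is positively homogeneous and Lipschitz. Because $H$ is Lipschitz, its directional expansion is uniform over unit directions:
$$H(x^*-w)=H(x^*)-\Gamma(w)+o(\|w\|).$$
As $x^k+th^k=x^*-(1-t)h^k$, we obtain, uniformly in $t\in[0,1]$,
$$H(x^k+th^k)-H(x^k)=t\Gamma(h^k)+o(e_k).\tag{5.3}$$
Similarly, $e_{j+1}=o(e_j)$ gives $y^j=\Gamma(s^j)+o(\|s^j\|)$. By (5.1),
$$D_N^k=\Gamma(d_1^k)+o(e_k)=\Gamma(h^k)+o(e_k).$$
Now (5.2) and (5.3) give $\chi_k(D^k)=o(e_k)$. Therefore $b_{k+1}=o(e_k^2)$, and (4.2) completes the proof. ∎

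**REMARK.** The algorithm of [1] evaluates constraint values at one auxiliary point per iteration, rather than two. Theorem 5.1 can be obtained at that cost by adding $\|d_1^k\|^3p(x^k)$ to $z^k$. This shift is $O(e_k^3)=O(b_{k+1})$, so acceptance and the first estimate in (4.2) are unaffected. For Lipschitz $H$, the shift dominates the violation $O(b_{k+1}^2)=O(e_k^4)$, and eventually $\hat x^k=z^k$. The next theorem concerns Algorithm B without this shift.

For an integer $r\ge0$, let $\tau_r$ be the unique root in $(2,3]$ of $t^r(t-2)=1$. Since
$$2^r\le\tau_r^r\le2^r(1+2^{-r-1})^r\le2^r\exp(1/4),$$
we have
$$\tfrac34\,2^{-r}\le\tau_r-2\le2^{-r}.\tag{5.4}$$

To obtain an order above two we use the least-squares prediction. Put
$$\|s\|_k=(s^TV_k^{-1}s)^{1/2},\qquad \eta_k=\|s^k\|_k+\|s^k\|^2.$$
The inequalities $V_k\succeq E$ and $V_k\succeq\nu_j^{-2}s^j(s^j)^T$ imply
$$\|s\|_k\le\|s\|,\qquad \|s^j\|_k\le\nu_j\quad(j<k).\tag{5.5}$$

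**LEMMA 5.1.** Let Assumptions A1 and A2 hold, and let $f_0,\dots,f_m$ have Lipschitz third derivatives near $x^*$. Then $b_{k+1}=O(\|s^k\|\eta_k)$.

**PROOF.** Let $T$ be the derivative of $H$ at $x^*$. Since $\|s^j\|\sim e_j$, we have $y^j-Ts^j=O(\|s^j\|^2)$. Thus
$$B^2:=\|T\|^2+\sum_{j\ge0}\nu_j^{-2}\|y^j-Ts^j\|^2<\infty.$$
Put $w=V_k^{-1}d_1^k$ and $c_j=\nu_j^{-2}(s^j)^Tw$. Then
$$d_1^k=w+\sum_{j<k}c_js^j,\qquad \|w\|^2+\sum_{j<k}c_j^2\nu_j^2=\|d_1^k\|_k^2.\tag{5.6}$$
Hence $D_L^k-Td_1^k=\sum_{j<k}c_j(y^j-Ts^j)-Tw$. The Cauchy–Schwarz inequality gives
$$\|D_L^k-Td_1^k\|\le B\|d_1^k\|_k.\tag{5.7}$$

Next we show that $D_L^k$ is eventually selected. Let $j=j(k)$. Superlinear convergence gives $(j+1)\|s^j\|=O(1/(j+1))=O(\pi_k)$. By (5.5),
$$\|d_1^k\|_k/\|d_1^k\|\le\pi_k+(j+1)\|s^j\|=O(\pi_k).$$
Also $\|D_N^k-Td_1^k\|=O(\pi_k+\|s^j\|)\|d_1^k\|$. So the two predictions differ by $O(\pi_k)\|d_1^k\|$, and $D^k=D_L^k$ for large $k$.

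Finally, $\omega_k=O(e_k)$, and the vectors $d_1^k$, $s^k$ and $h^k$ differ from one another by $O(e_k^2)$. Moreover, $H(x^k+th^k)-H(x^k)=tTh^k+O(e_k^2)$ uniformly in $t\in[0,1]$. By (5.5) and (5.7), $\chi_k(D^k)=O(\eta_k)$. The assertion follows from (4.1). ∎

A single $\eta_k$ need not be very small, because $s^k$ may point in a direction about which little is known. Such a step, however, increases a determinant. This lets us bound the product of the $\eta_k$ without any assumption on the directions.

**THEOREM 5.2.** Let Assumptions A1 and A2 hold, and let $f_0,\dots,f_m$ have Lipschitz third derivatives near $x^*$. Then there is $c>0$ such that, for all large $k$,
$$\|x^k-x^*\|\le\exp(-c\,\tau_q^k),\qquad q=n-\operatorname{rank}N_*.$$

**PROOF.** Put $\beta_{k+1}=\|s^k\|\eta_k$. By Lemma 5.1 and (4.2), both $e_k$ and $\|s^k\|$ are $O(\beta_k)$. By (5.5),
$$\beta_{k+1}=O(\|s^k\|^2)=O(\beta_k^2).$$
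Thus $\beta_k\to0$, and eventually $\beta_k$ decreases and satisfies $\beta_k\le\exp(-c_02^k)$ for some $c_0>0$.

Let $\Pi$ be the orthogonal projector onto $\ker N_*^T$, which has dimension $q$. The second estimate in (4.2), together with $s^j=h^j-h^{j+1}$, gives $(E-\Pi)s^j=O(\beta_j^2)$. Choose $k_0$ and $C$ so that, for $j\ge k_0$, we have $\beta_{j+1}\le\beta_j<1$ and
$$\|s^j\|\le C\beta_j,\qquad \nu_j+\|(E-\Pi)s^j\|\le\mu_j:=C(j+1)\beta_j^2.\tag{5.8}$$
For $k\ge k_0$, define
$$W_k=E+\sum_{j=k_0}^{k-1}\mu_j^{-2}(\Pi s^j)(\Pi s^j)^T,\qquad \zeta_k=\big((\Pi s^k)^TW_k^{-1}\Pi s^k\big)^{1/2}.$$
The rest of the proof has three parts.

(A) *A bound for $\eta_k$.* As in (5.6), we can write
$$\Pi s^k=w+\sum_{j=k_0}^{k-1}c_j\Pi s^j,\qquad \|w\|^2+\sum_{j=k_0}^{k-1}c_j^2\mu_j^2=\zeta_k^2.$$
By (5.5) and (5.8), $\|\Pi s^j\|_k\le\mu_j$ for $k_0\le j<k$. Hence
$$\|\Pi s^k\|_k\le\|w\|+\sum_j|c_j|\mu_j\le\sqrt{k+1}\,\zeta_k.$$
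Using (5.8) again, and the identity $\det W_{k+1}=(1+\zeta_k^2/\mu_k^2)\det W_k$, we get
$$\eta_k\le\sqrt{k+1}\,\zeta_k+\mu_k\le\sqrt{k+2}\,\mu_k\left(\frac{\det W_{k+1}}{\det W_k}\right)^{1/2}.\tag{5.9}$$

(B) *A bound for the determinant.* By the Cauchy–Binet formula, $\det W_{k+1}$ is the sum of the Gram determinants of all subfamilies of $\{\Pi s^j/\mu_j:k_0\le j\le k\}$, the empty one contributing $1$. Only subfamilies with at most $q$ members contribute, and there are at most $(k+2)^q$ of them. Each vector satisfies $\|\Pi s^j/\mu_j\|\le1/\beta_j$. Hadamard's inequality and monotonicity of $\beta_j$ give, for $k\ge k_0+q$,
$$\det W_{k+1}\le(k+2)^q\prod_{j=k-q+1}^k\beta_j^{-2}.\tag{5.10}$$

(C) *The recurrence.* Multiply the inequalities $\beta_{j+1}\le C\beta_j\eta_j$ for $k_0\le j\le k$. The determinants in (5.9) telescope, and (5.10) yields
$$\beta_{k+1}\le\exp\big(O(k\log k)\big)\prod_{j=k_0}^k\beta_j\prod_{j=k_0}^{k-q}\beta_j.$$
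Put $A_k=\sum_{j=k_0}^k\log(1/\beta_j)$. For large $k$ we obtain
$$\log(1/\beta_{k+1})=A_{k+1}-A_k\ge A_k+A_{k-q}-k^2.\tag{5.11}$$
Since $A_k\ge c_02^k$, the numbers $A'_k=A_k-k^2$ are eventually positive. By (5.11), they eventually satisfy
$$A'_{k+1}\ge2A'_k+A'_{k-q}.$$
Induction from $q+1$ consecutive large indices gives $A'_k\ge c_1\tau_q^k$ with $c_1>0$. Now (5.11) gives $\log(1/\beta_{k+1})\ge c_1\tau_q^k$. The theorem follows from $e_k=O(\beta_k)$. ∎

## 6. LIMITS ON THE ORDER OF CONVERGENCE

This section shows how little room is left above the preceding rates. Fix $1\le q\le n$, write $x=(\xi,\xi')\in\mathbb R^q\times\mathbb R^{n-q}$, and consider
$$\min f_0(x)\quad\text{s.t.}\quad \xi_1\le1,\quad \xi'\ge0.\tag{6.1}$$

By a *second-order method* we mean a deterministic rule that starts at a fixed point $u^0$ and chooses $u^{k+1}\in\mathbb R^n$ from the values, gradients and Hessians of $f_0$ at $u^0,\dots,u^k$. It knows the constraints and may use unlimited memory and computation. It need not maintain feasibility or descent. A method that stops is regarded as repeating its output.

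Algorithm B is such a method, with $u^k$ the successive points at which it evaluates $f_0$. Under Theorem 4.2, these are eventually its iterates, up to a fixed shift of the index.

**THEOREM 6.1.** Let $1\le q\le n$ and $\alpha\in\{0,1\}$. For every second-order method there are a strongly convex $f_0\in C^{3+\alpha}(\mathbb R^n)$ and $C>0$ with the following properties. The solution $x^*$ of (6.1) satisfies LICQ and strict complementarity, its active gradients have rank $n-q$, and for all $k$,
$$\|u^k-x^*\|\ge\begin{cases}\exp(-C\,2^k),&\alpha=0,\\ \exp(-C\,\tau_{q-1}^k),&\alpha=1.\end{cases}$$

**PROOF.** We take $f_0(x)=F(\xi)+\frac12\sum_i(\xi'_i+1)^2$ and construct $F$ while the method runs. Let $\xi^k$ be the first block of $u^k$. For a small $\vartheta>0$, define
$$w_j=\tfrac14\quad(j\le0),\qquad w_{k+1}=\vartheta\,2^{-k}w_k^2\,w_{k-q+1}^{\alpha}\quad(k\ge0).\tag{6.2}$$
In particular, $w_{k+1}\le\vartheta w_k$. Fix a smooth function $\varphi$ on $\mathbb R^q$ that equals $1$ near zero and vanishes for $\|\xi\|\ge\frac12$. The constants in the $O$-terms of the construction depend only on $q$ and $\varphi$.

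We construct smooth functions $F_k$ with minimizers $c^k$, and affine functions $\ell_k$ with $\|\nabla\ell_k\|=1$, such that:

(a) $\ell_k(\xi^j)=0$ for $\max\{0,k-q+1\}\le j\le k$, and $|\ell_k(c^k)|\ge w_k$;

(b) $F_{k+1}-F_k$ has zero value, gradient and Hessian at $\xi^0,\dots,\xi^k$;

(c) the derivatives of $F_{k+1}-F_k$ of orders $0,\dots,3+\alpha$ are uniformly $O(\vartheta2^{-k})$;

(d) $\|c^{k+1}-c^k\|\le4w_{k+1}$.

To start, take any $\ell_0$ with unit gradient that vanishes at $\xi^0$. Choose the sign in $c^0=\pm w_0\nabla\ell_0$ so that (a) holds, and put $F_0(\xi)=\frac12\|\xi-c^0\|^2$.

Suppose that $F_k$ has been constructed. For small $\vartheta$, (a) and (d) imply
$$\|\xi^j-c^k\|\ge w_j-4\sum_{i>j}w_i\ge w_j/2,\qquad 0\le j\le k.\tag{6.3}$$
Let $\xi^{k+1}$ be determined by running the method with $F_k$. Any $q$ points of $\mathbb R^q$ lie in a hyperplane, so we can choose $\ell_{k+1}$ with the zeros required in (a).

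If $|\ell_{k+1}(c^k)|\ge w_{k+1}$, put $F_{k+1}=F_k$. Otherwise put $R=w_{k-q+1}$ and
$$F_{k+1}(\xi)=F_k(\xi)+3w_{k+1}\,\ell_{k+1}(\xi)\left(\frac{\ell_k(\xi)}{\ell_k(c^k)}\right)^2\varphi\!\left(\frac{\xi-c^k}{R}\right).$$
We verify the four properties in this second case.

For $j\le k-q+1$, (6.3) shows that the cutoff vanishes at $\xi^j$ with all its derivatives. For the remaining $j\le k$, both $\ell_k$ and $\ell_{k+1}$ vanish at $\xi^j$, so the added term has a zero of order three there. This proves (b).

On the support of the cutoff, the affine functions $\ell_{k+1}$ and $w_k\ell_k/\ell_k(c^k)$ are bounded by $2R$ and have gradients of norm at most one. For $i\le4$, the derivatives of order $i$ of the added term are therefore
$$O(w_{k+1}w_k^{-2}R^{3-i})=O(\vartheta2^{-k}R^{3+\alpha-i}).$$
This proves (c). Summing (c) shows that the Hessian of $F_{k+1}$ differs from the identity by $O(\vartheta)$ everywhere, uniformly in $k$.

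Next,
$$\nabla F_{k+1}(c^k)=3w_{k+1}\left(\nabla\ell_{k+1}+2\frac{\ell_{k+1}(c^k)}{\ell_k(c^k)}\nabla\ell_k\right)=3w_{k+1}\big(\nabla\ell_{k+1}+O(\vartheta)\big).$$
Integrating the Hessian between $c^k$ and $c^{k+1}$ gives
$$c^{k+1}-c^k=-3w_{k+1}\big(\nabla\ell_{k+1}+O(\vartheta)\big).$$
For small $\vartheta$ this proves (d). It also gives $|\ell_{k+1}(c^{k+1})|\ge(2-O(\vartheta))w_{k+1}\ge w_{k+1}$, which completes (a).

By (c), $F_k$ converges to a strongly convex $F\in C^{3+\alpha}$, whose minimizer is $c^*=\lim c^k$. By (b), the method generates the same points $u^k$ when it is run with $F$. Since $\|c^*\|<1$, the solution of (6.1) is $x^*=(c^*,0)$. The active constraints are exactly $\xi'\ge0$, each with multiplier one. Passing to the limit in (6.3) gives $\|u^k-x^*\|\ge w_k/2$.

With $\vartheta$ now fixed, (6.2) shows that $a_k=\log(1/w_k)$ satisfies
$$a_{k+1}\le2a_k+\alpha a_{k-q+1}+M(k+1)$$
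for some $M$. The numbers $a'_k=a_k+M(k+2)$ satisfy $a'_{k+1}\le2a'_k+\alpha a'_{k-q+1}$ for $k\ge q-1$. Hence $a_k=O(2^k)$ if $\alpha=0$, and $a_k=O(\tau_{q-1}^k)$ if $\alpha=1$. ∎

For $q\ge1$, consider the class of problems in Theorem 5.2. By Theorems 5.2 and 6.1 and by (5.4), the best R-order $\tau$ that a deterministic second-order method can guarantee on this class satisfies
$$2+\tfrac34\,2^{-q}\le\tau_q\le\tau\le\tau_{q-1}\le2+2^{1-q}.$$

## 7. CONCLUDING REMARKS

The quadratic rate of Jian and Tang is not the limit for feasible descent with one evaluation of gradients and Hessians per iteration. Under MFCQ, bounded iterates and quadratic growth, Algorithm B is Q-superquadratic for $C^3$ data. It has R-order at least $\tau_q>2$ when the third derivatives are Lipschitz. Weakly active constraints count in the rank that defines $q$, so a failure of strict complementarity does not lower this bound. The excess of the order over two decays exponentially in $q$, and Theorem 6.1 shows that this decay is unavoidable.

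The faster rate costs storage and linear algebra. The algorithm needs the individual Hessians and keeps their past differences. Each iteration involves two convex QPs, a singular value decomposition, one linear system and three linear least-squares problems. The results are asymptotic and assume exact arithmetic, and no numerical tests are reported. The exact optimal order within $[\tau_q,\tau_{q-1}]$ is not determined here.
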